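# Imputation Suffices: Estimating Unnormalized Models from Data Missing at Random without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an unnormalized model can be estimated from incomplete data whenever missing values can be imputed under it. The missingness mechanism may be any unknown, nonmonotone missing at random mechanism that leaves each record complete with probability at least $\varepsilon$. The method runs a short Markov chain that repeatedly deletes and re-imputes entries, and this chain need not mix. For any class of $N$ unnormalized densities, we obtain a finite-sample error of order $(\log N)/n$ in a loss that controls the imputation error and the pseudo-likelihood error. The simulation cost per record and candidate is polynomial in $1/\varepsilon$ and linear in the number of missing patterns. The linear dependence is necessary for every black-box algorithm. We also settle the convergence question of Uehara, Matsuda and Kim (2020). Their two iterations can be unstable at every positive missing rate, and re-imputation restores local convergence above a sharp threshold.

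## 1 INTRODUCTION

A model is called unnormalized when its density
$$p_\theta(x)=\tilde p_\theta(x)/Z(\theta)$$
has a numerator that can be evaluated and a denominator that cannot. Markov random fields and energy-based models are of this kind. With complete data, $Z(\theta)$ is avoided by pseudo-likelihood (Besag, 1975), score matching (Hyvärinen, 2005) or noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2010). With data missing at random (MAR), the likelihood lets one ignore the missingness mechanism (Rubin, 1976). These two devices conflict, because the first gives up the likelihood and the second depends on it.

Uehara, Matsuda and Kim (2020) proposed to combine them through imputation. Their methods, FISCORE and FINCE, alternate between imputing and solving the score matching or NCE equation. They reduced local convergence to the condition that a certain spectral radius is below one, and proved this condition for Monte Carlo maximum likelihood only. Behind their question lies a more basic one: is the ability to impute enough for estimation? Imputing a few entries is often easy when sampling a whole record is intractable.

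This paper answers both questions. The idea is to use the missing patterns themselves as the moves of a Markov chain. A short run may fail to detect some differences between two models. But whatever it fails to detect is nearly unchanged by re-imputation, and is therefore nearly unaffected by missingness.

The closest later work is Givens, Liu and Reeve (2025), who also point to the convergence problem. Their finite-sample bound for marginal score matching concerns data missing completely at random (MCAR) and densities bounded below. It needs about $n$ importance samples per record. Goel, Kane and Klivans (2019) treat Ising models with independent erasures. Under general MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain complete-data rates using the normalized likelihood. The analyses of contrastive divergence by Jiang et al. (2018) and Glaser, Huang and Gretton (2024) assume complete data and a spectral gap condition.

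We prove the following.

- For any class of unnormalized densities, imputation yields a globally consistent estimator and a confidence set with finite-sample guarantees. Neither mixing nor a model for the mechanism is needed (Theorem 1).
- FISCORE and FINCE can be unstable even under MCAR (Proposition 1). We find the exact worst-case spectral radius after re-imputation is added (Theorem 2).
- The repaired estimator is nearly as efficient as any estimating equation built from the same moves, including those that know the mechanism (Theorem 3).
- With $K$ missing patterns, every black-box algorithm needs order $K$ operations in the worst case, however large the sample (Theorem 4).

## 2 PRELIMINARY

### 2.1 Notations

The sample space is a product of $d$ standard Borel spaces, with a $\sigma$-finite product base measure. All $\tilde p_\theta$ vanish on the same set, whose complement we call the support. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Once a density $q$ in the model is fixed, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q)$. For $S\subseteq\{1,\dots,d\}$, let $P_Sf=\mathrm E_q[f\mid x_{-S}]$.

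### 2.2 Missing Data and Imputation

A record is $O=(S,X_{-S})$, where $X\sim p_{\theta_0}$ and $S$ is the set of missing coordinates. We observe $n$ independent records. Let $\mathcal S$ be the family of possible nonempty patterns, let $K=|\mathcal S|$, and let $\pi_S(x)=\Pr(S\mid x)$.

**Assumption 1.** For each $S\in\mathcal S$, the function $\pi_S$ depends only on $x_{-S}$ and satisfies $\pi_S\le\lambda_S$. Moreover, $\pi_\emptyset\ge\varepsilon$. The constants $\lambda_S>0$ and $\varepsilon\in(0,1)$ are known.

Put $\rho=1-\varepsilon$ and $\Lambda=\sum_S\lambda_S$. The choice $\lambda_S=1$, which gives $\Lambda=K$, is always allowed. Nothing else is assumed about the mechanism.

An *imputation* is a draw from $p_\theta(x_S\mid x_{-S})$, given either a record or a point $x$ in the support together with $S\in\mathcal S$. It does not involve $Z(\theta)$. For binary data, it takes $2^{|S|}$ evaluations of $\tilde p_\theta$.

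Under MAR, the law of $X$ given $O$ is the imputation distribution. The missing information is described by the self-adjoint operator
$$A=\sum_{S\in\mathcal S}\pi_S(I-P_S),\qquad \langle f,Af\rangle=\mathrm E_q[\mathrm{var}(f\mid O)].$$
Here $I-A$ is the information operator of Robins, Rotnitzky and Zhao (1994).

### 2.3 FISCORE and FINCE

Let $z_\theta$ be an unbiased complete-data estimating function. With exact conditional expectations, the iteration of Uehara et al. (2020) takes $\theta_{j+1}$ to be the solution in $\theta$ of
$$\sum_{i=1}^n\mathrm E[z_\theta(X)\mid O_i;\theta_j]=0.\tag{1}$$
FISCORE uses the score matching equation. FINCE uses the NCE equation and treats $\log Z$ as an extra parameter.

Write $u_\theta=\nabla_\theta\log\tilde p_\theta$, and drop the subscript at $\theta_0$. Up to a common sign, their matrices are
$$\mathcal I_3=\mathrm E[zu^\top],\qquad \mathcal I_2=\mathrm E[\mathrm{cov}(z,u\mid O)],\qquad \mathcal I_1=\mathcal I_3-\mathcal I_2.$$
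Under the usual regularity conditions, the linearization of (1) at the truth is $\mathcal I_3^{-1}\mathcal I_2$. A consistent fixed point has asymptotic covariance $\mathcal I_1^{-1}\mathcal J\mathcal I_1^{-\top}$, where $\mathcal J$ is the variance of one summand.

**Proposition 1.** *Let $d=2$, and let $x_2$ be MCAR with any probability $\rho\in(0,1)$.*

*(i) Consider*
$$\tilde p_\theta(x)=\exp\{-x_1^2/2-(x_2+sx_1)^2/2+\theta(x_1+x_2)\}.$$
*FISCORE has $\mathcal I_3^{-1}\mathcal I_2=\rho(1+s)/2$, which exceeds one for large $s$. When it equals one, every $\theta$ solves the population FISCORE equation.*

*(ii) There are a three-state exponential family and a positive noise distribution for which the spectral radius of FINCE exceeds one.*

All proofs are in the Appendix.

## 3 RITE AND RICD

We introduce two methods: RITE (re-imputation tournament estimator) and RICD (re-imputation contrastive divergence). The first has a global guarantee. The second is a much cheaper local iteration of the form (1).

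### 3.1 The Re-imputation Chain

Choose any $p_\theta$-reversible *base process*, with self-adjoint generator $-L_1$. The main example is $L_1=I-Q_\theta$, where $Q_\theta$ is a Gibbs or Metropolis kernel. The Langevin diffusion, with $L_1f=-\Delta f-\nabla_x\log\tilde p_\theta\cdot\nabla f$, is also allowed. Irreducibility is not required.

Run the base process at speed $\beta\ge0$. In addition, for each $S\in\mathcal S$, re-impute $x_S$ at rate $t\lambda_S$. Stop at an independent exponential time with mean one. The resulting reversible kernel is
$$R_\theta=(I+L)^{-1},\qquad L=\beta L_1+t\sum_{S\in\mathcal S}\lambda_S(I-P_S).$$
An *operation* is an evaluation of $\tilde p_\theta$, an imputation or a step of $Q_\theta$. When $L_1=I-Q_\theta$, one run takes $\beta+t\Lambda$ operations on average.

Let $\mathcal E(g)=\|L^{1/2}g\|^2$ be the Dirichlet form. The conditional variance given $O$ vanishes on complete records, and $\pi_S\le\lambda_S$. Therefore
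$$0\le\langle f,Af\rangle\le\rho\|f\|^2,\qquad \langle g,Ag\rangle\le\mathcal E(g)/t.\tag{2}$$
The second inequality is the purpose of re-imputation. It bounds the unknown operator $A$ by one that we can simulate.

### 3.2 Tournament with Re-imputation (RITE)

> **Algorithm 1: RITE**
>
> **Input:** records $O_1,\dots,O_n$, a finite set $\Theta$, integers $m,r$, and $\gamma\in(0,1/4]$.
>
> 1. For each candidate $\theta$ and record $O_i$, repeat the following $r$ times independently. Impute $X_1\sim p_\theta(\cdot\mid O_i)$. Draw $Y\sim R_\theta(X_1,\cdot)$. Draw $X_2,\dots,X_m$ independently from $R_\theta(Y,\cdot)$.
> 2. For each challenger $\theta'\in\Theta$, put $v=\tilde p_{\theta'}/\tilde p_\theta$. In each repetition compute
> $$\phi=v(X_1)/G,\qquad G=\frac1m\sum_{j=1}^m v(X_j).$$
> Let $\bar\phi$ be the average over the repetitions, and set $W_i(\theta',\theta)=1-\gamma+\gamma\bar\phi$.
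> 3. Set $T(\theta)=\max_{\theta'}\sum_i\log W_i(\theta',\theta)$.
>
> **Output:** a minimizer $\hat\theta$ of $T$.

If the chain mixed and $m,r$ were large, $\bar\phi$ would approximate the observed-data likelihood ratio. In our setting it can be far from that ratio.

**Remark 3.1 (Origins).** The sampling scheme is that of Besag and Clifford (1989). For complete data, $\phi$ is a Besag–Clifford e-value (Dombowsky, Engelhardt and Ramdas, 2026). Estimation through pairwise tests goes back to Le Cam (1973) and Birgé (1983). Our contribution is the proof that these tests retain their power under unknown MAR and without mixing.

### 3.3 Contrastive Divergence with Re-imputation (RICD)

RICD is iteration (1) with
$$z_\theta=u_\theta-R_\theta u_\theta.$$
Its Monte Carlo version uses the estimating function
$$\hat z_\theta(O)=\frac1r\sum_{j=1}^r\{u_\theta(X_j)-u_\theta(Y_j)\},\qquad X_j\sim p_\theta(\cdot\mid O),\quad Y_j\sim R_\theta(X_j,\cdot),\tag{3}$$
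with independent pairs. This function is exactly unbiased for every $r\ge1$.

**Remark 3.2 (Relation to earlier methods).** Equation (3) is contrastive divergence (Hinton, 2002) with a particular kernel. Uehara et al. sketch an imputed contrastive divergence without analysis. For the Langevin base process, the score matching function is $-L_1u_\theta$. Hence FISCORE corresponds, after rescaling, to $t=0$ and $\beta\to0$. Our use of the resolvent follows Kipnis and Varadhan (1986). The principle that short runs make a Dirichlet form small without mixing appears in Liu et al. (2024).

## 4 ERROR BOUNDS, CONVERGENCE AND EFFICIENCY

### 4.1 RITE

With $\mathcal E$ the Dirichlet form for $q$, define the loss
$$\mathcal D(p,q)=\inf_g\big\{\|\sqrt{p/q}-g\|^2+\mathcal E(g)\big\}.$$
This is the squared Hellinger distance after discounting reweightings of regions between which the chain rarely moves. Score matching is insensitive to such reweightings even with complete data (Koehler, Heckett and Risteski, 2023). The loss controls the following familiar errors.

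**Proposition 2.** *Let $t\ge1$. Then $\mathcal D\le H^2$, and the following hold.*

*(i) The imputation error satisfies $\mathrm E_pH^2\{p(\cdot\mid O),q(\cdot\mid O)\}\le4\mathcal D(p,q)$.*

*(ii) If $\beta\ge1$ and the base kernel is the Gibbs update of an independently chosen coordinate $J$, then*
$$\mathrm E_pH^2\{p(x_J\mid X_{-J}),q(x_J\mid X_{-J})\}\le4\mathcal D(p,q).$$

*(iii) If $\mathrm{var}_q(g)\le C_P\mathcal E(g)$ for all $g$, then $H^2(p,q)\le2(1+C_P)\mathcal D(p,q)$.*

The next theorem is the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, $|\Theta|=N$ and $\theta_0\in\Theta$. Choose $M$ and $\gamma$ in one of two ways.*

*(a) For an arbitrary model, take $M=\lceil9/\varepsilon\rceil$ and $\gamma=1/M$.*

*(b) Suppose that every ratio $v=p_{\theta'}/p_\theta$ satisfies $v(x)\le Bv(x')$ whenever $x,x'$ lie in the support and agree outside some $S\in\mathcal S$. Take $M=\lceil\max(9/\varepsilon,40B)\rceil$ and $\gamma=1/4$.*

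*Run RITE with $t=m=40M^4$ and $r=12Mm^2$. With probability at least $1-\alpha$, the set $\mathcal C=\{\theta:T(\theta)\le\log(2N/\alpha)\}$ contains both $\theta_0$ and $\hat\theta$, and every $\theta\in\mathcal C$ satisfies*
$$\mathcal D(p_{\theta_0},p_\theta)\le\begin{cases}\dfrac{400\log(2N/\alpha)}{n\varepsilon^2}&\text{in case (a)},\\[3mm]\dfrac{160\log(2N/\alpha)}{n\varepsilon}&\text{in case (b)}.\end{cases}$$
*When $L_1=I-Q_\theta$, each $W_i(\theta',\theta)$ takes $\mathrm{poly}(M)(1+\beta+\Lambda)$ operations on average.*

Neither the error bound nor the operation count involves a mixing time. The dimension enters only through $N$, $\Lambda$ and the cost of an operation. For example, take any energy functions on $\{0,1\}^d$, at any temperature, with at most $s$ entries missing per record. For fixed $s$, $\varepsilon$ and $\beta$, each $W_i$ needs $O(d^s)$ evaluations of the energy.

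The order $1/(n\varepsilon)$ in (b) is the best possible. If a record is either complete or entirely missing, then $\mathcal D\asymp H^2$, and only about $n\varepsilon$ records carry information.

**Remark 4.1 (Infinite classes).** Run RITE on a net of radius $\alpha/n$ in total variation. The sample can be coupled with a sample from a net point, except with probability $\alpha$. Also, $\mathcal D(\cdot,q)^{1/2}$ is 1-Lipschitz with respect to $H$. So the error bound holds with probability $1-2\alpha$ and a larger constant. Suppose that $\Theta\subset\mathbb R^k$ is bounded and $\log\tilde p_\theta$ is Lipschitz in $\theta$ uniformly in $x$. Then $\log N=O(k\log(n/\alpha))$. For fixed $k$, the whole estimator uses polynomially many operations.

### 4.2 RICD

In this subsection, $q=p_{\theta_0}$. We assume that $u\in L^2(q)$ and that $\mathcal I_3$ is nonsingular. The results concern the matrices of Section 2.3. Put
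$$t_*=\frac{1-\varepsilon}{4\varepsilon}.$$

**Theorem 2.** *Under Assumption 1, for every $t>0$, the spectral radius of $\mathcal I_3^{-1}\mathcal I_2$ for RICD is at most*
$$\frac{\rho+\sqrt{\rho^2+\rho/t}}2.\tag{4}$$
*This is the exact supremum. It is approached by bivariate Gaussian location models with the Langevin base process and one MCAR coordinate. Hence the radius is always below one if $t>t_*$, and can exceed one if $t<t_*$.*

As $t\to\infty$, (4) decreases to $\rho$, the worst-case rate of the ordinary EM algorithm. Stability thus requires only about $\Lambda/(4\varepsilon)$ re-imputations per run, however slowly the chain mixes.

We next compare variances. Let $\xi(O)$ be another estimating function at $\theta_0$, which may depend on the true mechanism. Assume that it has mean zero and finite variance, and that $C=\mathrm E[\xi u^\top]$ is nonsingular. Its sandwich covariance is $\Sigma_\xi=C^{-1}\mathrm{var}(\xi)C^{-\top}$. Call $\xi$ *$\kappa$-local* if
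$$\{\mathrm E[b^\top\xi(O)\,g(X)]\}^2\le\kappa\,\mathrm{var}(b^\top\xi)\,\mathcal E(g)\quad\text{for all vectors }b\text{ and functions }g.\tag{5}$$

**Theorem 3.** *Suppose that Assumption 1 holds and $t>t_*$. Then $\mathcal I_1$ is nonsingular. For every $\kappa$-local $\xi$, the sandwich covariance $\Sigma$ of (3) satisfies*
$$\Sigma\preceq\frac{(1+\kappa)\{1+2/(r\varepsilon)\}}{(1-\sqrt{t_*/t})^2}\,\Sigma_\xi.$$

Condition (5) covers estimating functions whose unbiasedness comes from the moves of the chain. Suppose that each component of $\mathrm E[\xi\mid X]$ has the form $L_1f_0+\sum_S(I-P_S)f_S$. The Cauchy–Schwarz inequality gives
$$\Big\langle L_1f_0+\sum_S(I-P_S)f_S,\ g\Big\rangle^2\le\Big\{\frac{\langle f_0,L_1f_0\rangle}{\beta}+\sum_S\frac{\|f_S\|^2}{t\lambda_S}\Big\}\mathcal E(g).$$
Thus $\kappa=O(1/\beta+1/t)$, with a constant that involves no spectral gap.

For the matching base process, this class includes FISCORE, for which $\mathrm E[\xi\mid X]=-(I-A)L_1u$. It also includes every augmented inverse probability weighted version of score matching or pseudo-likelihood that uses the true $\pi$. If a Poincaré inequality does hold, the observed-data score satisfies (5) with $\kappa=C_P$. In that case RICD approaches the Fisher bound as $\beta,t,r\to\infty$.

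## 5 NECESSITY OF RE-IMPUTATION

Our methods impute patterns that a record does not have, and their cost is proportional to $K$. The next result shows that this cost cannot be avoided. A *black-box algorithm* sees the records and accesses the model only through operations. An operation called outside the support reports that fact.

**Theorem 4.** *Fix $n$ and $1\le s\le D$. Let $\mathcal S$ consist of the $K=\binom Ds$ subsets of size $s$ of a block of $D$ coordinates. There is a family of problems on a binary cube, each consisting of a two-point model $\{p_0,p_1\}$, a true parameter and a mechanism, with the following properties.*

*(i) Assumption 1 holds with $\varepsilon=1/2$ and $\lambda_S=1$, and condition (b) of Theorem 1 holds with $B=3$. For a single-bit Gibbs base kernel, $\beta=1$ and $t\ge1$, both $\mathcal D(p_0,p_1)$ and $\mathcal D(p_1,p_0)$ exceed an absolute positive constant.*

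*(ii) Every black-box algorithm that uses $n$ records and at most $K/10$ operations selects the wrong parameter with probability greater than $1/3$ on some problem in the family.*

By Theorem 1, these problems can be solved with $O(1)$ records and $O(K)$ operations. The complexity is therefore $\Theta(K)$. Taking $s=\lfloor D/2\rfloor$ shows that an unrestricted MAR mechanism can force exponentially many operations, even when exact imputation is available.

## 6 CONCLUSION

For unnormalized models with MAR data, imputation can replace both the normalizing constant and a model for the mechanism. The price is linear in the number of missing patterns, and mixing plays no role.

Some limits remain. We assume exact imputation and a positive probability of complete records, which excludes latent variable models. The cost of RITE is a high-degree polynomial in $M$, which we have not optimized. We do not give a polynomial-time global search when the parameter dimension grows. Finally, we do not know whether $\varepsilon^{-2}$ in Theorem 1(a) can be reduced to $\varepsilon^{-1}$.

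## References

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Besag, J. and P. Clifford (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Chérief-Abdellatif, B.-E. and J. Näf (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Dombowsky, A., B. E. Engelhardt and A. Ramdas (2026). Besag–Clifford e-values for unnormalized testing. arXiv:2603.15845.

Givens, J., S. Liu and H. W. J. Reeve (2025). Score matching with missing data. *ICML*.

Glaser, P., K. H. Huang and A. Gretton (2024). Near-optimality of contrastive divergence algorithms. *NeurIPS*.

Goel, S., D. M. Kane and A. R. Klivans (2019). Learning Ising models with independent failures. *COLT*.

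Gutmann, M. and A. Hyvärinen (2010). Noise-contrastive estimation. *AISTATS*.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.

Jiang, B., T.-Y. Wu, Y. Jin and W. H. Wong (2018). Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.* 46.

Kipnis, C. and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Koehler, F., A. Heckett and A. Risteski (2023). Statistical efficiency of score matching: The view from isoperimetry. *ICLR*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*.

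Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.

Uehara, M., T. Matsuda and J. K. Kim (2020). Imputation estimators for unnormalized models with missing data. *AISTATS*. arXiv:1903.03630.

Zou, Y., H. Hu, G. Kremling and J. Näf (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

(i) Put $y=x_2+sx_1$. Under $p_\theta$, the variables $x_1\sim\mathrm N((1-s)\theta,1)$ and $y\sim\mathrm N(\theta,1)$ are independent. The score matching function is $z_\theta=2\theta-x_1-(1+s)y$. When $x_2$ is missing, the E-step replaces $y$ by $\theta_j$. The population iteration is therefore
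$$\theta_{j+1}-\theta_0=\frac{\rho(1+s)}2(\theta_j-\theta_0),$$
which gives both claims.

(ii) Take the states $(0,0),(1,0),(1,1)$. Let $\tilde p_\theta=e^{\theta u}$, where $u$ takes the values $1,0,s$, and let $\theta_0=0$. The scores of the model extended by $\log Z$ are
$$\nu_1=(-1,1)^\top,\qquad\nu_2=(-1,0)^\top,\qquad\nu_3=(-1,s)^\top.$$
For noise distribution $a$, put $w=a/(a+p_{\theta_0})$. Corollary 2 of Uehara et al. (2020) gives $\mathcal I_3=\mathrm E[w\nu\nu^\top]$ and $\mathcal I_2=\mathrm E[\mathrm{cov}(w\nu,\nu\mid O)]$. At $a=(1/2,1/2,0)$,
$$\mathcal I_3=\tfrac15(\nu_1\nu_1^\top+\nu_2\nu_2^\top),\qquad \mathcal I_2=\tfrac{\rho}{10}\nu_2(\nu_2-\nu_3)^\top=\tfrac{\rho s}{10}\nu_2(\nu_2-\nu_1)^\top.$$
For $i,j\le2$ we have $\nu_i^\top\mathcal I_3^{-1}\nu_j=5\cdot1\{i=j\}$. So the nonzero eigenvalue of $\mathcal I_3^{-1}\mathcal I_2$ is $\rho s/2$. Take $s>2/\rho$. By continuity, the radius exceeds one for all nearby positive $a$. ∎

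### A.2 Proof of Proposition 2

Put $\psi=\sqrt{p/q}$. Taking $g=1$ gives $\mathcal D\le H^2$.

Suppose that $0\preceq\mathsf T\preceq I$ and $\langle g,\mathsf Tg\rangle\le c\,\mathcal E(g)$ for all $g$. Then
$$\langle\psi,\mathsf T\psi\rangle\le\big\{\|\psi-g\|+\sqrt{c\,\mathcal E(g)}\big\}^2\le(1+c)\{\|\psi-g\|^2+\mathcal E(g)\}.$$
Hence $\langle\psi,\mathsf T\psi\rangle\le(1+c)\mathcal D$.

For a conditioning variable $\mathsf Z$, the Hellinger affinity of the two conditional laws is $a=\mathrm E_q[\psi\mid\mathsf Z]/\mathrm E_q[\psi^2\mid\mathsf Z]^{1/2}$. Thus
$$\mathrm E_pH^2\{p(\cdot\mid\mathsf Z),q(\cdot\mid\mathsf Z)\}=2\mathrm E_p[1-a]\le2\mathrm E_p[1-a^2]=2\mathrm E_q[\mathrm{var}(\psi\mid\mathsf Z)].$$
For (i), take $\mathsf T=A$ and use (2). For (ii), take $\mathsf T=L_1$. For (iii), take $\mathsf Tf=f-\mathrm E_qf$. ∎

### A.3 Proof of Theorem 1

Fix a candidate $q$ and a challenger $p$. Since $\phi$ is unchanged when $v$ is rescaled, we take $v=p/q$ and put $\psi=\sqrt v$. Write $W=1-\gamma+\gamma\bar\phi$. We shall prove
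$$\mathrm E_qW=1,\qquad \mathrm E_p[1/W]\le1-\gamma\varepsilon\,\mathcal D(p,q)/20.\tag{6}$$
The subscript gives the law of the data. The simulation always uses $q$, and unmarked expectations are under $q$.

**Step 1: validity.** Consider one repetition and write $X=X_1$. By MAR, $(O,X)$ has the joint law of a record and its complete value under $q$. By reversibility, $Y\sim q$, and $X_1,\dots,X_m$ are independent given $Y$ with common law $R(Y,\cdot)$. Hence $\mathrm EG=1$. By exchangeability, $\mathrm E\phi=1$. This proves the first part of (6).

**Step 2: the simulated normalizer is nearly determined by the record.** Define
$$\Gamma(x)=\mathrm E[\sqrt G\mid X=x],\qquad V=\mathrm E\{\sqrt G-\Gamma(X)\}^2=1-\|\Gamma\|^2.$$
Let $X'$ be a further imputation, independent of the simulation given $O$. A prime denotes evaluation at $X'$, and unprimed functions are evaluated at $X$. We claim that
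$$\delta^2:=\mathrm E(\Gamma-\Gamma')^2\le20V/m,\qquad \mathcal D(p,q)\le2\|\psi-\Gamma\|^2+5V.\tag{7}$$

To prove this, put
$$f(Y)=\mathrm E[\sqrt G\mid Y],\qquad\sigma^2=\mathrm E\{\sqrt G-f(Y)\}^2,\qquad\zeta_j=\mathrm E[\sqrt G\mid X_j,Y]-f(Y).$$
The $\zeta_j$ are orthogonal and identically distributed, and $\sum_j\zeta_j$ is an orthogonal projection of $\sqrt G-f(Y)$. Thus $\mathrm E\zeta_1^2\le\sigma^2/m$. It follows that
$$V\ge\mathrm E\{\sqrt G-\mathrm E[\sqrt G\mid X,Y]\}^2=\sigma^2-\mathrm E\zeta_1^2\ge\sigma^2/2.$$

Let $g=Rf$. Then $\Gamma-g=\mathrm E[\zeta_1\mid X]$, so $\|\Gamma-g\|^2\le2V/m$. Since $f=g+Lg$,
$$2\mathcal E(g)\le\|f\|^2-\|g\|^2=\mathrm E\{f(Y)-g(X)\}^2\le\mathrm E\{f(Y)-\Gamma(X)\}^2\le(\sigma+\sqrt V)^2\le6V.$$
By (2) and $t=m$,
$$\delta^2=2\langle\Gamma,A\Gamma\rangle\le4\|\Gamma-g\|^2+4\mathcal E(g)/t\le20V/m.$$
Using $g$ in the definition of $\mathcal D$ gives $\mathcal D\le2\|\psi-\Gamma\|^2+4V/m+3V$. This proves (7).

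**Step 3: truncation.** Set
$$F=\min(v/\Gamma^2,M)-1,\qquad w=(v-M\Gamma^2)_+.$$
Then $-1\le F\le M-1$ and $v=\Gamma^2(1+F)+w$. Put
$$b^2=\mathrm E\frac{\Gamma^2F^2}{1+\gamma F},\qquad\tau=\mathrm Ew,\qquad U=b^2+\tau+V.$$

Where $w=0$,
$$(\psi-\Gamma)^2=\Gamma^2(\sqrt{1+F}-1)^2\le\frac{\Gamma^2F^2}{2+F}\le\frac{\Gamma^2F^2}{1+\gamma F}.$$
Where $w>0$, we have $F=M-1$ and $(\psi-\Gamma)^2\le v=M\Gamma^2+w$. Also $M\le(M-1)^2/\{1+\gamma(M-1)\}$, because $M\ge9$ and $\gamma\le1/4$. Together with (7), these facts give
$$\|\psi-\Gamma\|^2\le b^2+\tau,\qquad\mathrm E(\psi-\sqrt G)^2=\|\psi-\Gamma\|^2+V\le U,\qquad\mathcal D\le5U.\tag{8}$$

Let
$$\bar F=\mathrm E[F\mid O],\qquad\Phi=\frac{\bar F}{1+\gamma\bar F}\in[-4/3,\,M-1].$$
Given $X$, the variable $G$ is independent of $O$. Jensen's inequality for $s\mapsto s^{-2}$ gives $\mathrm E[\phi\mid X,O]\ge v/\Gamma^2\ge1+F$. Consequently,
$$\frac1{\mathrm E[W\mid O]}\le\frac1{1+\gamma\bar F}=1-\gamma\Phi.\tag{9}$$

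**Step 4: the mean of $\Phi$ under $p$.** The mechanism is the same under $p$ and $q$, so $\mathrm E_p\Phi=\mathrm E[v\Phi]$. We use the identities
$$\mathrm E[\Gamma^2F]=V-\tau,\qquad(1+F)\Phi=F+(1-\gamma)\bar F\Phi+(F-\bar F)(\Phi-1).$$
They give $\mathrm E_p\Phi=V+T_1+T_2+T_3$, where
$$T_1=(1-\gamma)\mathrm E[\Gamma^2\bar F\Phi],\qquad T_2=\mathrm E[\Gamma^2(F-\bar F)(\Phi-1)],\qquad T_3=\mathrm E[w(\Phi-1)].$$

*The term $T_1$.* The integrand is nonnegative, and $\bar F=F$ on complete records. Hence $T_1\ge\frac34\varepsilon b^2$.

*The term $T_2$.* Since $\Phi$ is a function of $O$,
$$T_2=\mathrm E[(\Gamma^2-\Gamma'^2)F(\Phi-1)].$$
We have $|\Gamma^2-\Gamma'^2|\le2\Gamma|\Gamma-\Gamma'|+|\Gamma-\Gamma'|^2$. Also $|F|\le M$, $|\Phi-1|\le M$ and $\|\Gamma F\|^2\le Mb^2$. Using $M\ge9/\varepsilon$ in the last step,
$$|T_2|\le2M^{3/2}b\delta+M^2\delta^2\le\frac\varepsilon4b^2+\Big(\frac{4M^3}\varepsilon+M^2\Big)\delta^2\le\frac\varepsilon4b^2+\frac{M^4}2\delta^2.$$

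*The term $T_3$ in case (a).* On a complete record with $w>0$, we have $\Phi\ge(M-1)/2$ because $\gamma=1/M$. On every record, $\Phi\ge-4/3$. Since $\varepsilon(M-1)\ge8$,
$$T_3\ge\{\varepsilon(M-1)/2-4/3-1\}\tau\ge\tau.$$

*The term $T_3$ in case (b).* Here $\Phi\ge2$ whenever $\bar F\ge4$. Hence
$$T_3\ge\tau-\tfrac{10}3\mathrm E[w1\{\bar F<4\}].$$
Suppose that $\bar F<4$. By Markov's inequality, the event $1+F'<10$ has probability at least $1/2$ given $(O,X)$. On this event, since $M>10$,
$$\Gamma'^2>v'/10\ge v/(10B)\ge4v/M.$$
If also $w>0$, then $\Gamma^2<v/M$, and so $(\Gamma'-\Gamma)^2\ge v/M\ge w/M$. Therefore $\mathrm E[w1\{\bar F<4\}]\le2M\delta^2$, and $T_3\ge\tau-7M\delta^2$.

In both cases, (7) and $m=40M^4$ give
$$\mathrm E_p\Phi\ge V+\frac\varepsilon2b^2+\tau-M^4\delta^2\ge\frac\varepsilon2U.\tag{10}$$

**Step 5: Monte Carlo error.** The density of $O$ under $p$ relative to $q$ is $\mathrm E[v'\mid O]$. Hence $\mathrm E_p(\phi-1)^2=\mathrm E[\psi'^2(\phi-1)^2]$. Because $0\le\phi\le m$,
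$$\psi|\phi-1|=\sqrt\phi\,(\sqrt\phi+1)\,|\psi-\sqrt G|\le2m|\psi-\sqrt G|.$$
It follows that
$$\psi'|\phi-1|\le2m|\psi-\sqrt G|+m|\psi'-\psi|.$$
By (7) and (8), $\{\mathrm E(\psi'-\psi)^2\}^{1/2}\le2\|\psi-\Gamma\|+\delta\le3\sqrt U$. So $\mathrm E_p(\phi-1)^2\le25m^2U$.

Put $\bar W=\mathrm E[W\mid O]$. We have $W\ge3/4$ and
$$\frac1W=\frac1{\bar W}-\frac{W-\bar W}{\bar W^2}+\frac{(W-\bar W)^2}{W\bar W^2}.$$
Since $(4/3)^3\gamma\le1$, this gives $\mathrm E[1/W\mid O]\le1/\bar W+\gamma\,\mathrm{var}(\phi\mid O)/r$. Now use (9), (10) and $r\ge108m^2/\varepsilon$:
$$\mathrm E_p[1/W]\le1-\frac{\gamma\varepsilon U}2+\frac{25\gamma m^2U}r\le1-\frac{\gamma\varepsilon U}4.$$
By (8), this proves (6).

**Step 6: the tournament.** Let $\ell=\log(2N/\alpha)$. Apply Markov's inequality to the products over records, using both parts of (6), and take a union bound over $2N$ events. With probability at least $1-\alpha$, all $\theta,\theta'\in\Theta$ satisfy
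$$\sum_i\log W_i(\theta',\theta_0)\le\ell,\qquad\sum_i\log W_i(\theta_0,\theta)\ge\frac{n\gamma\varepsilon}{20}\mathcal D(p_{\theta_0},p_\theta)-\ell.$$
The first inequality gives $T(\hat\theta)\le T(\theta_0)\le\ell$. The second gives $\mathcal D(p_{\theta_0},p_\theta)\le40\ell/(n\gamma\varepsilon)$ for $\theta\in\mathcal C$. Substitute $1/\gamma\le10/\varepsilon$ in case (a), and $1/\gamma=4$ in case (b).

Finally, one $W_i$ uses $r$ initial imputations, $rm$ runs and $2rm$ evaluations. This gives the operation count. ∎

### A.4 Proof of Theorem 2

**Upper bound.** For a possibly complex vector $c$, put
$$f=c^\top u,\qquad g=Rf,\qquad h=f-g=Lg=c^\top z.\tag{11}$$
Let $a=\|h\|$ and $b=\mathcal E(g)^{1/2}$. Then $c^*\mathcal I_3c=\langle h,f\rangle=a^2+b^2$. By (2) and the Cauchy–Schwarz inequality for the form $A$,
$$|c^*\mathcal I_2c|=|\langle h,Ah\rangle+\langle h,Ag\rangle|\le\rho a^2+\sqrt{\rho/t}\,ab.$$
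The maximum of the right side on $a^2+b^2=1$ is (4). Taking $c$ to be an eigenvector of $\mathcal I_3^{-1}\mathcal I_2$ proves the bound. It is below one exactly when $\rho/t<4(1-\rho)$, that is, when $t>t_*$.

**Sharpness.** Let
$$\tilde p_\theta(x)=\exp\{-x^\top\Omega x/2+\theta u(x)\}$$
on $\mathbb R^2$, with $u$ linear and $\theta_0=0$. Let $x_2$ be MCAR with probability $\rho$. Take $\lambda_{\{2\}}=\rho$, $\beta=1$ and the Langevin base process.

All the operators preserve the two-dimensional space of linear functions. Give $\Omega$ the eigenvalues $\eta^{-3}$ and $\eta^3$, and use the standardized principal components as an orthonormal basis. In this basis,
$$L_1=\mathrm{diag}(\eta^{-3},\eta^3),\qquad A=\rho\,ee^\top,\qquad L=L_1+t\rho\,ee^\top,$$
where $e$ is the unit vector representing a multiple of the function $(\Omega x)_2$. Rotating the eigenvectors of $\Omega$ makes $e$ point in any direction. Choose $e=(\sqrt{1-\eta^2},\eta)^\top$.

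Given $a^2+b^2=1$, set
$$g=\Big(\eta^3\big(a-\sqrt{t\rho}\,b\big),\ \frac b{\eta\sqrt{t\rho}}\Big)^\top,\qquad h=Lg,\qquad u=g+h.$$
Then $g=Ru$. As $\eta\to0$, we have $e^\top g\to b/\sqrt{t\rho}$, $h\to(a,0)^\top$ and $\mathcal E(g)\to b^2$. Hence $\mathcal I_3\to1$, and
$$\mathcal I_2=\rho(e^\top h)(e^\top h+e^\top g)\to\rho a^2+\sqrt{\rho/t}\,ab.$$
Maximizing over $(a,b)$ gives (4). ∎

### A.5 Proof of Theorem 3

Use (11) with a real vector $c$. Put
$$a^2=\mathrm E\{\mathrm E[h\mid O]\}^2=\langle h,(I-A)h\rangle,\qquad\mathcal G=a^2+\mathcal E(g),\qquad\eta=\sqrt{t_*/t}.$$
By (2), $a^2\ge\varepsilon\|h\|^2$. Thus $\mathcal G\ge\varepsilon\,c^\top\mathcal I_3c>0$ for $c\ne0$. Again by (2),
$$|\langle h,Ag\rangle|\le\sqrt{\rho/(\varepsilon t)}\;a\,\mathcal E(g)^{1/2}\le\eta\mathcal G.$$
Therefore
$$c^\top\mathcal I_1c=a^2+\mathcal E(g)-\langle h,Ag\rangle\ge(1-\eta)\mathcal G,\tag{12}$$
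and $\mathcal I_1$ is nonsingular.

For one pair in (3), $\mathrm E\{f(X)-f(Y)\}^2=2c^\top\mathcal I_3c$. The law of total variance gives
$$\mathrm{var}(c^\top\hat z)\le a^2+\frac2r\,c^\top\mathcal I_3c\le\Big(1+\frac2{r\varepsilon}\Big)\mathcal G.\tag{13}$$

Given $y\neq0$, take $c=\mathcal I_1^{-\top}y$ and $b=C^{-\top}y$. Then $\mathrm{var}(c^\top\hat z)=y^\top\Sigma y$ and $\mathrm{var}(b^\top\xi)=y^\top\Sigma_\xi y$. Also $c^\top\mathcal I_1c=y^\top c=b^\top Cc$. By (12) and (5),
$$\begin{aligned}(1-\eta)\mathcal G&\le\mathrm E\big[b^\top\xi\;\mathrm E[h\mid O]\big]+\mathrm E[b^\top\xi\,g]\\&\le(y^\top\Sigma_\xi y)^{1/2}\big\{a+\sqrt{\kappa\,\mathcal E(g)}\big\}\\&\le\big\{(1+\kappa)\,\mathcal G\;y^\top\Sigma_\xi y\big\}^{1/2}.\end{aligned}$$
So $\mathcal G\le(1+\kappa)(1-\eta)^{-2}\,y^\top\Sigma_\xi y$. Substituting into (13) completes the proof. ∎

### A.6 Proof of Theorem 4

**Construction.** Write $x=(z,b,y)\in\{0,1\}^\ell\times\{0,1\}\times\{0,1\}^D$, where $2^\ell\ge20n^2$. We call $z$ the label. Only entries of $y$ can be missing. A table $\sigma$ assigns to each label either a pattern in $\mathcal S$ or the symbol $\perp$. The model has the following weights, and all other states have weight zero.

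| State | $\tilde p_0$ | $\tilde p_1$ |
|---|---|---|
| $(z,0,0)$ | $1$ | $1$ |
| $(z,1,0)$ | $4/3$ | $3/2$ |
| $(z,1,\mathbf 1_{\sigma(z)})$, if $\sigma(z)\ne\perp$ | $4/3$ | $1/2$ |

If $b=1$ and $\sigma(z)\ne\perp$, the mechanism hides $y_{\sigma(z)}$ with probability $\omega$. Otherwise it hides nothing. This is MAR, since it depends only on $(z,b)$, which is always observed. We consider two random problems.

- In problem 0, $\theta_0=0$ and $\omega=1/2$. The set $\mathcal Z=\{z:\sigma(z)\ne\perp\}$ is a uniformly random half of the labels.
- In problem 1, $\theta_0=1$ and $\omega=1/3$. The set $\mathcal Z$ contains every label.

In both problems, the values $\sigma(z)$ for $z\in\mathcal Z$ are independent and uniform on $\mathcal S$. The base kernel is the Gibbs update of $b$.

**Proof of (i).** Clearly $\pi_\emptyset\ge1/2$. The only distinct support points that agree outside a pattern are $(z,1,0)$ and $(z,1,\mathbf 1_{\sigma(z)})$. The ratio $\tilde p_1/\tilde p_0$ equals $9/8$ and $3/8$ at these points, so $B=3$.

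Under either density, $y=0$ has probability above $1/2$. Given $z$ and $y=0$, the bit $b$ has mean $4/7$ under $p_0$ and $3/5$ under $p_1$. Proposition 2(ii) gives the separation.

**Proof of (ii).** A record has one of four types. Given $\sigma$, the types are independent across records, with the following probabilities in both problems.

| Record | Probability |
|---|---|
| complete $(z,0,0)$ | $1/3$ |
| complete $(z,1,0)$ | $1/3$ |
| complete $(z,1,\mathbf 1_{\sigma(z)})$ | $1/9$ |
| incomplete | $2/9$ |

The last two types reveal $\sigma(z)$. Each label has probability at most $2^{1-\ell}$, so two records share a label with probability at most $n^22^{-\ell}\le1/20$. Given the types and no shared label, symmetry shows that the labels are uniform among distinct tuples. The revealed patterns are then independent and uniform. Hence the laws of the data in the two problems are within $1/10$ in total variation.

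Next consider the operations. The answer to any one of them is a randomized function of whether $\sigma(z)=S$ for at most one pair $(z,S)$. Indeed, an operation at $(z,1,\mathbf 1_S)$ reports a point outside the support unless $\sigma(z)=S$. Imputing $y_S$ at $(z,1,0)$ returns the same point unless $\sigma(z)=S$, because all patterns have the same size. Imputing a record involves only a revealed entry of the table. No other operation depends on $\sigma$.

Simulate the algorithm by answering "no" to every such question about an unrevealed entry. The simulated output is a randomized function of the data alone. It generates a list of at most $K/10$ pairs $(z,S)$. Given $\mathcal Z$, the data and the randomness of the simulation, the unrevealed values of $\sigma$ on $\mathcal Z$ are still uniform. By a union bound, the real run differs from the simulated run with probability at most $1/10$ in each problem.

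The two error probabilities therefore sum to at least $1-1/10-2/10=7/10$. One of them exceeds $1/3$, and so does the error probability for some fixed table. ∎
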